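# A Square-Summable Cut Condition for Uniform Multicommodity Flow Problems, with an Application to Packet Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Leighton and Rao showed that a uniform multicommodity flow exists if every cut has a slack of $\Theta(\log n)$ over the demand that crosses it. We ask which cuts need this slack. Suppose that a cut whose smaller side holds about a $2^{-j}$ fraction of the vertices is given slack proportional to $g(j)$, where $g(j)/j$ is nondecreasing and $g(j)/j^2$ is nonincreasing. We prove that this condition guarantees a flow in every undirected capacitated graph, with a constant of proportionality independent of $n$, if and only if $\sum_j j/g(j)^2$ converges.

More precisely, the loss on $n$ vertices is $O\big((\sum_{j\le\log n}j/g(j)^2)^{1/2}\big)$, and for each such $g$ this is attained up to a constant factor for infinitely many $n$. For $g(j)=j$ the answer is $\Theta(\sqrt{\log\log n})$, where the best published bound was $O(\log\log n)$. As an application, every bounded-degree network that satisfies the isoperimetric inequality of a mesh of fixed dimension $d$ can route any permutation off-line in $O(n^{1/d})$ steps.

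## 1 Introduction

### 1.1 Cut Conditions for Uniform Flows

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and positive edge capacities $C(e)$. In the *uniform multicommodity flow problem* (UMFP), every vertex sends $f/2$ units of a separate commodity to every other vertex. Let $f^*$ be the largest feasible $f$, and let $C(U,\overline U)$ be the capacity of a cut. The demand across that cut is $f|U||\overline U|$, and we call the ratio of capacity to demand its *slack*. Logarithms are to base 2.

Leighton and Rao [11] proved that slack $\Theta(\log n)$ on every cut suffices for feasibility, and that expanders need this much. In a bounded-degree expander, all cuts have about the same slack. In a mesh, by contrast, unbalanced cuts have far more slack than balanced ones. It is natural to ask how much slack on the unbalanced cuts lets us get by with constant slack on the balanced ones.

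For $1\le j\le\log n$, define
$$\alpha_j=\min_{1\le|U|\le n/2^j}\frac{C(U,\overline U)}{|U|}.$$
Thus $\alpha=\alpha_1$ is the *flux* of $G$. For a positive function $g$ on the positive integers, we say that $G$ *has profile* $g$ if $\alpha_j\ge g(j)$ for all these $j$. We put
$$\Phi=\Phi(g,n)=\Bigg(\sum_{1\le j\le\log n}\frac{j}{g(j)^2}\Bigg)^{1/2}.$$

**Theorem 1** *Suppose that $g(j)/j$ is nondecreasing. Every $n$-vertex UMFP with profile $g$ has $f^*=\Omega\big(\frac1{n\Phi}\big)$.*

Call $g$ *regular* if $g(j)/j$ is nondecreasing and $g(j)/j^2$ is nonincreasing. Theorem 1 is tight for every regular profile.

**Theorem 2** *For every regular $g$ and infinitely many $n$, there is an $n$-vertex UMFP with profile $g$ and $f^*=O\big(\frac1{n\Phi}\big)$.*

The constants in both theorems are absolute. Together the theorems answer our question.

**Corollary** *For regular $g$, the following are equivalent.*

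1. *There is a constant $c$ such that a uniform demand is feasible, in a graph of any size, whenever every cut with $1\le|U|\le n/2$ has slack at least $c\,g(\lfloor\log(n/|U|)\rfloor)$.*
2. $\sum_{j\ge1}j/g(j)^2<\infty$.

Indeed, the slack condition gives the profile $cfn\,g/2$, so Theorem 1 shows that the second statement implies the first. Conversely, the graphs of Theorem 2 satisfy the slack condition with $f=1/(cn)$, so the first statement forces $\Phi$ to stay bounded.

For example, $g(j)=j(\log 2j)^{1/2+\epsilon}$ suffices for every $\epsilon>0$, and $g(j)=j(\log 2j)^{1/2}$ does not.

The rest of this section describes the method, an application, and earlier work. Sections 2–4 contain the proofs, and Section 5 lists some open questions.

### 1.2 Proof Method

We work with the dual problem, in which the edges have lengths and we must bound the average distance. Group the set sizes $n/2^j$ into *scales* $j\approx2^i$, of which there are about $\log\log n$. Growing a region through scale $i$ costs about $a_i=2^i/g(2^i)$. Treating the scales one at a time therefore costs $\sum a_i$. Theorem 1 asks for $(\sum a_i^2)^{1/2}$.

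To obtain the square root, we view routing as the erasure of information. A particle starts at a random vertex, and we move it until its position says little about its origin. Information at different scales can be erased simultaneously. The velocity that erases fine information has mean zero given the coarse information, so the squares of the costs add.

The obstacle is that the coarse motion may carry fine information into a coarse scale, where it has to be erased again. We deal with this by looking ahead. We identify the information that a later, cheap diffusion would fail to erase, and we remove it by a motion constructed backward in time. This merges two ranges of scales with a relative loss that tends to zero quickly. A recursion then gives the theorem.

The graphs for Theorem 2 are discretized tori in which one set of edge directions serves all the scales. A martingale square function bounds their distances from below.

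### 1.3 Application to Packet Routing

Leighton and Rao [11] embed any bounded-degree network in a bounded-degree network of flux $\alpha$ with congestion and dilation $O(\log n/\alpha)$. A growing profile gives a better bound.

**Theorem 3** *Let $G$ have bounded degree, unit capacities and profile $g$, where $g(j)/j$ is nondecreasing. Put $R=\sum_{1\le j\le\log n}1/g(j)$. The edges of any bounded-degree graph on the same vertices can be routed as paths in $G$ with congestion and dilation $O(R)$.*

By [10], packets can be scheduled along these paths in $O(R)$ steps with constant-size queues.

Suppose, for instance, that every set of at most $n/2$ vertices has $\Omega(|U|^{1-1/d})$ boundary edges, with $d$ fixed. Then $\alpha_j=\Omega(n^{-1/d}j^2)$, so $R=O(n^{1/d})$. Such a network routes off-line as fast as the $d$-dimensional mesh, up to a constant factor. The flux alone gives $O(n^{1/d}\log n)$.

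### 1.4 Previous Work

The closest result is Anand's *fine-grained flow-cut gap* [1, Theorem 1.5]. It uses Seymour's region growing [18] and improves a bound implicit in the work of Bansal, Jambulapati and Saranurak [4]. In our terms, it treats $g(j)=j$ and loses a factor $O(\log\log n)$, with the vertices of an unweighted graph counted by degree. Anand conjectures that this factor can be removed.

Theorem 1 lowers the factor to $O(\sqrt{\log\log n})$. (To count vertices by degree, replace each vertex by that many copies, joined by edges of very large capacity.) Theorem 2 shows that this is the right order for capacitated graphs, so the conjecture fails in that setting. Anand's theorem also finds the cut in polynomial time, which ours does not.

Lovász and Kannan [12] used sums over set sizes to bound mixing times. Arora, Ge and Sinop [2] and Oveis Gharan and Trevisan [14] improve semidefinite rounding when small sets expand more than the sparsest cut. Their expansion hypotheses involve a factor that grows with $n$.

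We borrow several ideas:

- The energy of a motion is that of Benamou and Brenier [5].
- Transport along a heat flow is used by Otto and Villani [13], and the edge currents in Lemma 3 are those of Scharfetter and Gummel [16].
- The maximal labels in Lemma 4 are in the spirit of Austin's decompositions of measures into concentrated pieces [3].
- Our torus was suggested by the lattices, discussed by Dadush and Regev [8], whose squared covering radius receives equal contributions from many scales.
- The level argument in Section 4 is of the kind used in [9] and [11].

## 2 Proof of Theorem 1

Give the edges positive lengths with $\frac1n\sum_eC(e)d(e)=1$. Let $D$ be the mean shortest-path distance between two independent uniform vertices. By linear programming duality, $f^*$ is the infimum of $2/(nD)$ over such lengths [11]. It is therefore enough to prove the following.

**Lemma 1** $D=O(\Phi)$.

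For real $s\ge1$, put $a(s)=2\lfloor s\rfloor/g(\lfloor s\rfloor)$. This function is nonincreasing, and grouping the terms of $\Phi^2$ dyadically gives
$$\sum_{0\le i\le\log\log n}a(2^i)^2=O(\Phi^2).\tag{1}$$

### 2.1 Labels and Motions

Let $x$ be a uniform random vertex. A *label* is a random variable $Y$ with finitely many values, specified by positive probabilities $K(y,v)=\Pr[Y=y\mid x=v]$. Mutual information is measured in nats. We abbreviate
$$I(Y)=I(Y;x),\qquad I(A\mid Z)=I(A;x\mid Z).$$

Replace each edge $e$ by an oriented interval of length $d(e)$, and call the resulting space $\Gamma$. Let $\lambda$ be the measure with density $C(e)/n$ on $e$. It has total mass 1. Suppose that $K(\cdot,p)$ is a positive probability vector for every $p\in\Gamma$, continuous on $\Gamma$ and continuously differentiable along each edge. Its *Fisher information* is
$$F(Y)=\int\sum_y\frac{K'(y,p)^2}{K(y,p)}\,d\lambda(p).$$

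**Lemma 2** *For every $s\ge1$, we have $I(Y)\le s+a(s)\sqrt{F(Y)}$.*

*Proof.* We may take $s$ to be an integer. Fix $y$ and let $\rho(v)=K(y,v)/\Pr[Y=y]$, which has mean 1. Then
$$\rho\ln\rho\le s\rho+\int_{2^s}^\infty\mathbf 1[\rho>t]\,\big(1+\ln(t/2^s)\big)\,dt.$$
For $2^j\le t<2^{j+1}$, the last factor is at most $2j\le a(s)g(j)$. The set $\{\rho>t\}$ has at most $n/2^j$ vertices, so its boundary has capacity at least $g(j)$ times its size. Integrating over $t$ gives
$$\mathbb E\,\rho\ln\rho\le s+\frac{a(s)}n\sum_{uv\in E}C(uv)\,|\rho(u)-\rho(v)|.$$
Averaging over $y$ yields $I(Y)\le s+a(s)\int\sum_y|K'|\,d\lambda$. Now apply Cauchy–Schwarz. ∎

A *motion* of $Y$ consists of such a function $K_t$ for each time $t$ in an interval, together with real *currents* $J_t(y,e)$. At every vertex we require
$$\partial_tK_t(y,v)=\sum_{e\text{ entering }v}C(e)J_t(y,e)-\sum_{e\text{ leaving }v}C(e)J_t(y,e).\tag{2}$$
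The time interval is a finite union of closed pieces, on each of which $K$, $K'$ and $J$ are continuous in $t$. The values of $K$ at vertices never jump. By (2), the law of $Y$ stays fixed while its joint law with $x$ changes.

We always rescale the interval under discussion to length 1. The *energy* of the motion is then
$$\mathcal E=\int_0^1\!\!\int\sum_y\frac{J_t^2}{K_t}\,d\lambda\,dt.$$
For $h\ge1$, the motion has *size at most $h$* if the time average of $F$ is at most $(h/a(h))^2$.

If each $\varphi_y$ is a 1-Lipschitz function on $V$, then (2) and Cauchy–Schwarz give
$$\big|\mathbb E_{\rm end}\,\varphi_Y(x)-\mathbb E_{\rm start}\,\varphi_Y(x)\big|\le\int_0^1\!\!\int\sum_y|J_t|\,d\lambda\,dt\le\sqrt{\mathcal E}.\tag{3}$$

Given a motion of $Z$, we *attach* a label $A$ at some time by specifying its positive conditional law given $(Z,x)$ at that time. A *refinement* is a motion of $(Z,A)$ that agrees with this law and gives back the motion of $Z$ when $K$ and $J$ are summed over $A$. Its *extra energy* is the difference of the two energies.

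A refinement is *oblivious* if the final law of $(Z,A,x)$ arises from the initial law by applying to $x$ a Markov kernel that may depend on the value of $Z$ but not on that of $A$. By the data processing inequality, an oblivious refinement does not increase $I(A'\mid Z)$ for any function $A'$ of $A$.

We use the following facts freely.

- Summing out part of a label increases neither energy nor Fisher information, by Cauchy–Schwarz.
- A motion of size at most $h$ has size at most $h/\sqrt w$ on a time window of relative length $w$.
- Refinements on consecutive windows can be concatenated if their laws agree at the junctions. If the windows have relative lengths $w_i$ and extra energies $\mathcal E_i$, the extra energy is $\sum\mathcal E_i/w_i$. A common bound on their sizes is preserved.
- Every construction can be run backward in time, by reversing $t$ and negating $J$.

### 2.2 Diffusion

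**Lemma 3** *Let $\theta\ge1$, let the motion of $Z$ have size at most $\theta$, and attach $A$ at the start with $I(A\mid Z)=H$. There is an oblivious refinement, called the $\theta$-diffusion of $A$ relative to $Z$, with the following properties.*

*(a) Its Markov kernel is the same for every label $A$.*

*(b) Its extra energy is at most $a(\theta)^2H/\theta$, and its size is at most $\theta+H$.*

*(c) At the end, $I(A\mid Z)\le\min(H,3\theta)$.*

*Proof.* Put $\sigma=a(\theta)^2/\theta$. Write $K$ and $J$ for the data of a value $z$ of $Z$, and $q$ for the conditional probability of a value $y$ of $A$. We give the pair $(z,y)$ probability $Kq$ and current
$$Jq-\sigma Kq'.\tag{4}$$
Given $q$ at the vertices, we extend it so that (4) is constant along each edge.

On an edge from $u$ to $v$, this is a linear differential equation. Let $\xi=\int ds/(\sigma K)$ along the edge. The solution is monotone, and its current is $r_+q(u)-r_-q(v)$, where
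$$r_-=\frac J{e^{J\xi}-1}>0,\qquad r_+=r_-+J>0.$$
(When $J=0$, both equal $1/\xi$.) At each point, $q$ is a convex combination of $q(u)$ and $q(v)$ with weights independent of $y$. Hence $q$ is a positive probability vector, and the currents sum to $J$.

Equation (2) for $Kq$ is now the forward equation of a Markov chain on $V$. The chain jumps from $u$ to $v$ at rate $C(e)r_+/K(z,u)$, and back at rate $C(e)r_-/K(z,v)$. These rates are bounded and do not involve $A$. This defines the refinement and proves (a).

Let $F(A\mid Z)=\int\sum_{z,y}Kq'^2/q\,d\lambda$. Since $\sum_yq'=0$, all cross terms vanish. Thus
$$F(Z,A)=F(Z)+F(A\mid Z),$$
and the extra energy is $\sigma^2\int_0^1F(A\mid Z)\,dt$.

Up to a constant, $I(A\mid Z)$ equals $\frac1n\sum_{v,z,y}Kq\ln q$. By (2),
$$\frac d{dt}I(A\mid Z)=\int\sum_{z,y}(Jq-\sigma Kq')\frac{q'}q\,d\lambda=-\sigma F(A\mid Z).$$
So $\int_0^1F(A\mid Z)\,dt\le H/\sigma$. The extra energy is therefore at most $\sigma H$, and the time average of $F(Z,A)$ is at most $(\theta^2+H\theta)/a(\theta)^2$. This proves (b).

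For (c), put
$$\psi(t)=I(A\mid Z)-\theta-\sigma\int_0^tF(Z).$$
Then $\psi'=-\sigma F(Z,A)$. Lemma 2 gives $\psi\le I(Z,A)-\theta\le a(\theta)\sqrt{F(Z,A)}$. If $\psi(1)>0$, it follows that $\psi'\le-\psi^2/\theta$ throughout, and hence $\psi(1)\le\theta$. Since $\sigma\int_0^1F(Z)\le\theta$, the final information is at most $3\theta$. ∎

### 2.3 Looking Ahead

By Lemma 3, a diffusion of bounded cost reduces information by a constant factor. The next lemma shows that it can achieve much more after a suitable preparation. We write $Y_{\le m}=(Y_1,\dots,Y_m)$.

Fix $h\ge1$ and a motion of $Z$. Divide its time interval into windows
$$W_0,\ W_r,\ W_{r-1},\ \dots,\ W_1,$$
in this order. Let $W_m$ have relative length $w_m$, with $w_0\ge1/2$.

Choose numbers $\theta_m$, $H_m$, $\gamma_m$ and $S$, with $H_0=0$. For $1\le m\le r$, we require that $Z$ has size at most $\theta_m/2$ on $W_m$, and that
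$$\begin{gathered}2h\le\theta_m\le S,\qquad 2H_{m-1}\le\theta_m\le H_m/4,\\ \gamma_m\ge4,\qquad\gamma_m+\gamma_{m+1}\le\theta_m,\qquad8\theta_m\gamma_{m+1}\le\gamma_mH_m.\end{gathered}\tag{5}$$

**Lemma 4** *Suppose that the following preparation is possible.*

> *(P) Whenever labels $Y_1,\dots,Y_r$ are attached at the end of $W_0$ with $I(Y_{\le m}\mid Z)\le H_m$ for all $m$, they have a refinement on $W_0$, of size at most $S$ and extra energy at most $\mathcal E_0$, such that $I(Y_{\le m}\mid Z)\le\gamma_m/4$ for all $m$ at the start of $W_0$.*

*Then every label $A$ attached at the start with $I(A\mid Z)\le\gamma_{r+1}$ has an oblivious refinement on the whole interval that ends with $I(A\mid Z)\le\gamma_1$. Its size is at most $2S$, and its extra energy is at most*
$$\frac{\mathcal E_0}{w_0}+a(h)^2\Bigg(2+\sum_{m=1}^r\frac{2H_{m-1}+\gamma_m+\gamma_{m+1}}{\theta_mw_m}\Bigg).\tag{6}$$

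*Proof.* The construction has two stages.

*Stage 1* works backward in time and does not involve $A$. For $m=1,\dots,r$, suppose that $Y_{<m}$ is attached at the end of $W_m$ with $I(Y_{<m}\mid Z)\le H_{m-1}$. Carry it backward across $W_m$ by the $(\theta_m/2)$-diffusion relative to $Z$. This gives a motion of $Z_m=(Z,Y_{<m})$ on $W_m$. Its size is at most $\theta_m$, and its extra energy is at most $2a(h)^2H_{m-1}/\theta_m$.

Put $\epsilon_m=4\theta_m/H_m$. For any label $Y$ attached to $Z_m$ at the start of $W_m$, consider its forward $\theta_m$-diffusion and define
$$\operatorname{val}(Y)=I_{\rm end}(Y\mid Z_m)-\epsilon_mI_{\rm start}(Y\mid Z_m).$$
The value is at most $3\theta_m$, and a constant label has value 0. Choose $Y_m$ with nonnegative value within 1 of the supremum. By Lemma 3(c),
$$I_{\rm start}(Y_m\mid Z_m)\le3\theta_m/\epsilon_m=3H_m/4.$$
Hence $I(Y_{\le m}\mid Z)\le H_m$ at the start of $W_m$, and we can continue.

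For any further label $A$, we have $\operatorname{val}(Y_m,A)\le\operatorname{val}(Y_m)+1$. By Lemma 3(a) and the chain rule, the diffusion of the pair $(Y_m,A)$ relative to $Z_m$ satisfies
$$I_{\rm end}(A\mid Z_m,Y_m)\le\epsilon_mI_{\rm start}(A\mid Z_m,Y_m)+1.\tag{7}$$
After choosing $Y_r$, we apply (P) to obtain a motion of $Z_{r+1}=(Z,Y_{\le r})$ on $W_0$.

*Stage 2* works forward in time. Attach $A$ at the start, independently of $Y_{\le r}$ given $(Z,x)$. Then $I(A\mid Z_{r+1})\le I(A\mid Z)\le\gamma_{r+1}$. Moreover,
$$I(A;Y_m\mid Z_m)\le I(A;Y_{\le m}\mid Z)\le I_{\rm start}(Y_{\le m}\mid Z)\le\gamma_m/4.\tag{8}$$
The left side depends only on the joint law of the labels, which does not change with time.

Carry $A$ across $W_0$ by the $S$-diffusion relative to $Z_{r+1}$. This has size at most $2S$ and adds energy at most $a(h)^2$. Then, for $m=r,\dots,1$, sum out $Y_m$ and carry $A$ across $W_m$ by the $\theta_m$-diffusion relative to $Z_m$.

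We claim that $I(A\mid Z_{m+1})\le\gamma_{m+1}$ at the start of $W_m$. This holds for $m=r$. If it holds for $m$, then (7), (8) and (5) give
$$I_{\rm end}(A\mid Z_m)\le I(A;Y_m\mid Z_m)+I_{\rm end}(A\mid Z_m,Y_m)\le\frac{\gamma_m}4+\epsilon_m\gamma_{m+1}+1\le\gamma_m.$$
Here we used Lemma 3(a): the diffusion of $A$ is the marginal of the diffusion of $(Y_m,A)$. This proves the claim, and the case $m=1$ gives the final bound $\gamma_1$.

In the same way, $I_{\rm start}(A\mid Z_m)\le\gamma_m+\gamma_{m+1}\le\theta_m$. So the diffusion on $W_m$ has size at most $2\theta_m$ and adds energy at most $a(h)^2(\gamma_m+\gamma_{m+1})/\theta_m$.

Finally, sum out all the $Y_m$ and concatenate the windows. This gives the size bound and (6). The result is oblivious, because its final law is obtained by drawing $Y_{\le r}$ given $(Z,x)$ and then applying kernels that depend only on $(Z,Y_{\le r})$. ∎

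### 2.4 Erasing Many Scales at Once

For an integer $B\ge1$, put $\mu(B)=B^{3/4}+4$. Let $h\ge1$, let $Z$ have size at most $h$, and attach $A$ at the start with $I(A\mid Z)\le2^Bh$. A *$(B,h)$-erasure* of $A$ relative to $Z$ is an oblivious refinement of size at most $2^{B+\mu(B)}h$ that ends with $I(A\mid Z)\le2^{\mu(B)}h$.

**Lemma 5** *There is always a $(B,h)$-erasure with extra energy $O(B)\,a(h)^2$.*

*Proof.* Say that $B$ has *price* $P$ if extra energy $P\,a(h)^2$ suffices for all $h$, $Z$ and $A$. Write $\langle u\rangle=2^uh$.

We first show that $B$ has price $6B^2$. Apply $\langle i\rangle$-diffusions for $i=B,B-1,\dots,\lceil\log(B+1)\rceil$ in equal consecutive windows. There are at most $B$ windows, and on each of them $Z$ has size at most $\sqrt B\,h\le\langle i\rangle$. Each diffusion starts with information at most $6\langle i\rangle$, so it has extra energy at most $6a(h)^2$. The size is at most $7\langle B\rangle$, and the final information is at most $6(B+1)h\le\langle\mu(B)\rangle$.

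Now let $B$ exceed a large absolute constant. Put
$$k=\lceil B^{2/3}\rceil,\qquad\delta=B^{-1/8},\qquad B_1=\lceil B/2\rceil,\qquad\nu=\lceil\mu(B_1)\rceil+1,$$
$$B_2=B+2k-B_1-\nu,\qquad B_3=4k+3\nu.$$
Since $\nu\sim(B/2)^{3/4}$ and $k=o(\nu)$, we have
$$1\le B_2,B_3\le B_1,\qquad B_1+B_2\le B,\qquad3k+\nu+1\le\mu(B).$$

Let $r$ be least with $\nu+(r+1)k\ge B$, so that $r=O(B^{1/3})$. We apply Lemma 4 with $w_m=\delta/r$ for $m\ge1$, and with
$$\theta_m=\langle\nu+(m+2)k\rangle,\qquad H_m=\frac{\theta_{m+1}}2,\qquad\gamma_m=\frac{\theta_m}{2^k16^m},\qquad S=\langle B+3k+\nu\rangle.$$
For large $B$ we have $16^{r+2}\le2^k$, and so $\gamma_m/4\ge\langle\nu+mk\rangle$ for $m\le r+1$. Conditions (5) hold, the last with equality. Also
$$\gamma_{r+1}\ge\langle B\rangle,\qquad\gamma_1\le\langle\mu(B)\rangle,\qquad H_r\le\langle B+3k\rangle,\qquad2S\le\langle B+\mu(B)\rangle.$$
On every window that we use, $Z$ has size at most $h\sqrt{r/\delta}\le\langle k\rangle$. Hence Lemma 4 gives a $(B,h)$-erasure once we establish (P).

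Read $W_0$ backward in time. Divide it into a long part followed by a short part, whose lengths are $1-2\delta$ and $\delta$ relative to the whole interval. Let $Y'$ consist of those $Y_m$ with $\nu+(m+3)k\le B_1$, and let $Y''$ consist of the others. Then $I(Y'\mid Z)\le\langle B_1\rangle$ and $I(Y''\mid Z,Y')\le\langle B+3k\rangle$. We perform three erasures.

1. On the long part, apply a $(B_1,\langle k\rangle)$-erasure to $Y'$ relative to $Z$. It has size at most $\langle k+B_1+\nu\rangle$ and leaves $I(Y'\mid Z)\le\langle k+\nu-1\rangle$.

2. On the *same* long part, apply a $(B_2,\langle k+B_1+\nu\rangle)$-erasure to $Y''$ relative to the motion of $(Z,Y')$ just constructed. It has size at most $S$. Together with Step 1, it leaves $I(Y',Y''\mid Z)\le\langle k+B_1+2\nu\rangle$.

3. On the short part, apply a $(B_3,\langle B_1-3k-\nu\rangle)$-erasure to $(Y',Y'')$ relative to $Z$. It has size at most $S$ and leaves $I(Y',Y''\mid Z)\le\langle B_1-3k\rangle$.

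Step 3 is oblivious, so it does not increase $I(Y'\mid Z)$. If $Y_m$ belongs to $Y'$, we therefore finish with $I(Y_{\le m}\mid Z)\le\langle k+\nu\rangle$. If it belongs to $Y''$, we finish with $I(Y_{\le m}\mid Z)\le\langle B_1-3k\rangle$. In both cases the bound is at most $\langle\nu+mk\rangle\le\gamma_m/4$. This proves (P).

If $B_1,B_2,B_3$ have prices $P_1,P_2,P_3$, then (6) shows that $B$ has price
$$\frac{P_1+P_2}{1-2\delta}+\frac{P_3}\delta+2+\frac{2r^2}\delta.$$
Suppose that every $B'\le2^t$ has price $c_tB'$, where $c_t\ge1$. For $2^t<B\le2^{t+1}$, the displayed price is at most $c_tB\big(1+O(2^{-t/8})\big)$. The product of these factors over $t$ converges, and the price $6B^2$ starts the induction. ∎

### 2.5 Proof of Lemma 1

Let $A$ equal $x$, except that with a tiny probability it is replaced by an independent uniform vertex. Choose this probability so that $\mathbb E\operatorname{dist}(A,x)\le\Phi$. Note that $I(A)\le\log n$.

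We apply Lemma 4 once more, with $h=1$ and with $Z$ constant and at rest. Let $b$ be a large constant divisible by 8, and put
$$\theta_m=2^{b2^m},\qquad H_m=\theta_m^{3/2},\qquad\gamma_m=\theta_m^{1/4}=\theta_{m-2},\qquad w_m=2^{-m-1}\qquad(m\ge1).$$
We use the formula for $\theta_m$ also when $m\le0$. Let $r\ge1$ be least with $\gamma_{r+1}\ge\log n$, and let $S=\theta_{r+6}$. Conditions (5) hold. The $m$th term of the sum in (6) is at most $2^{m+3}\theta_m^{-1/4}$, so that sum is $O(1)$.

To establish (P), let $Y_m$ be constant for $m<1$ and for $m>r$. Read $W_0$ backward and divide it into five equal rounds.

In round $p\in\{1,\dots,5\}$, take the indices $m=p,p+5,\dots$ up to $r+4$ in increasing order. For each of them, put $B=b2^{m+1}$. Apply a $(B,\theta_{m-3})$-erasure to $(Y_{m-4},\dots,Y_m)$ relative to the motion of $Y_{\le m-5}$ already constructed. Each of these erasures occupies the whole round.

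By obliviousness and the chain rule, no round increases any $I(Y_{\le m})$. The label being erased therefore starts with conditional information at most $\theta_{m+1}=2^B$. The resulting size is at most $2^{B+\mu(B)}\theta_{m-3}\le\theta_{m+2}$, which is what the next erasure in the round requires.

For large $b$, the erasure with index $m$ leaves conditional information at most $2^{\mu(B)}\theta_{m-3}\le\gamma_m/8$. Its round thus ends with
$$I(Y_{\le m})\le\frac{\gamma_m+\gamma_{m-5}+\cdots}8\le\frac{\gamma_m}4.$$
Every $m\le r$ occurs in some round, so (P) holds. By Lemma 5,
$$\mathcal E_0=O\Bigg(\sum_{m=1}^{r+4}b2^m\,a(\theta_{m-3})^2\Bigg)=O\Bigg(\sum_{i=0}^{b2^{r+1}}a(2^i)^2\Bigg)=O(\Phi^2).$$
The second step compares $a(\theta_{m-3})$ with $a(2^i)$ for $b2^{m-4}<i\le b2^{m-3}$. The third uses $b2^{r+1}=O(1+\log\log n)$, the monotonicity of $a$, and (1).

Lemma 4 now gives a motion of $A$ with energy $O(\Phi^2)$ that ends with $I(A)\le\gamma_1=O(1)$. By (3), the final law has $\mathbb E\operatorname{dist}(A,x)=O(\Phi)$. So for some $R_0=O(\Phi)$, the event $\operatorname{dist}(A,x)\le R_0$ has probability at least $1/2$.

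Let $p_0$ be the probability of this event when $A$ and $x$ are independent. Data processing gives $\gamma_1\ge\frac12\ln(1/p_0)-\ln2$, so $p_0=\Omega(1)$. Hence some ball of radius $R_0$ contains at least $p_0n$ vertices.

We finish as in the last stage of [11]. Let $\varphi(v)$ be the distance from $v$ to this ball. For $t\ge0$, the set $\{\varphi>t\}$ has boundary capacity at least $p_0g(1)$ times its size. Integrating over $t$ gives
$$p_0\,g(1)\sum_v\varphi(v)\le\sum_eC(e)d(e)=n.$$
Therefore $D\le2R_0+2/(p_0g(1))=O(\Phi)$. This proves Lemma 1 and Theorem 1. ∎

## 3 Proof of Theorem 2

We use three known results. In each, $c$ is a positive absolute constant.

- **Euclidean sections** [17]. There is an integer $q$ such that, for every $m$, some $m\times qm$ matrix $B$ with entries $\pm1$ satisfies $\|B^Ty\|_1\ge cm\|y\|_2$ for all $y$.

- **Burkholder's inequality** [7]. Let $D_k$ be the martingale differences of an integrable random variable $\xi$ with respect to a filtration. Then $\Pr\big[(\sum D_k^2)^{1/2}>t\big]\le3\,\mathbb E|\xi|/t$.

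- **Gaussian isoperimetry** [6]. Let $\psi\ge0$ be Lipschitz on a torus $(\mathbb R/\mathbb Z)^d$, and suppose that $\{\psi>0\}$ has measure at most $\eta\le0.9$. Then $\int\|\nabla\psi\|_2\ge c\sqrt{\ln(1/\eta)}\int\psi$.

The last form follows from the Gaussian inequality by the coarea formula, since the uniform measure on the torus is a 1-Lipschitz image of the standard Gaussian measure.

Scale $g$ so that $g(1)=1$, and put $a_k=2^k/g(2^k)$. Regularity gives $a_0=1$ and $a_k/2\le a_{k+1}\le a_k$. Fix a large integer $L$.

### 3.1 The Graph

Let $\Omega=\{1,\dots,q\}\times\{\pm1\}^L$ carry the uniform measure, and put $N=|\Omega|$. Write its points as $u=(u_0,u_1,\dots,u_L)$. For $0\le k<L$, a *$k$-cell* is obtained by fixing $u_0,\dots,u_k$.

For $\xi\in\mathbb R^\Omega$, let $\Delta_k\xi\in\mathbb R^{q2^k}$ list the averages of $\xi(u)u_{k+1}$ over the $k$-cells. Up to sign, its entries are the values of a martingale difference $D_k$ of $\xi$.

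Let $B_k$ be the matrix above for $m=2^k$. Define a linear map and a torus by
$$\Theta\xi=\Big(\frac{B_k\Delta_k\xi}{a_k2^{k/2}}\Big)_{0\le k<L},\qquad T=\prod_{0\le k<L}(\mathbb R/\mathbb Z)^{2^k}.$$
Put $v_u=\Theta(N\mathbf 1_u)$, so that $\Theta\xi=\mathbb E_u\,\xi(u)v_u$.

Take $\xi(u)=\pm u_{k+1}$, with one sign for each $k$-cell. Then $\Delta_k\xi$ is that sign vector and the other $\Delta_{k'}\xi$ vanish. Optimizing the signs shows that every $y=(y_0,\dots,y_{L-1})$ satisfies
$$\mathbb E_u|y\cdot v_u|\ge\frac{\|B_k^Ty_k\|_1}{a_k2^{k/2}}\ge\frac{c\,2^{k/2}}{a_k}\|y_k\|_2.\tag{9}$$
In particular, the vectors $v_u$ span the whole space. We give $T$ the metric
$$\varrho(t,t')=\inf\{\mathbb E|\xi|:\Theta\xi\equiv t-t'\}.$$

Let $M=2^{2^L}$ and $\ell=M^{-1/2}$. The vertices of our graph are the grid cubes of side $1/M$ in $T$. Thus $\log n=2^L(2^L-1)<4^L$.

Choose $t\in T$, $u\in\Omega$ and $\tau\in[0,\ell]$ uniformly and independently. The capacity between two distinct cubes is $n/\ell$ times the probability that one contains $t$ and the other contains $t+\tau v_u$.

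### 3.2 The Flow Is Small

If all entries of a vector $z$ are at most $1/M$ in absolute value, then (9) gives $y\cdot z\le\frac L{cM}\mathbb E_u|y\cdot v_u|$ for all $y$. By duality, $z=\Theta\xi$ for some $\xi$ with $\|\xi\|_\infty\le L/(cM)\le\ell$. Every point is therefore within distance $\ell$ of the center of its cube.

Give each edge the $\varrho$-distance between the centers of its cubes. Since $\varrho(t,t+\tau v_u)\le\ell$, we have $\frac1n\sum C(e)d(e)\le3$.

We next bound the mean distance from below. Fix $k$, put $m=2^k$, and let $\eta$ be a small constant. Consider the set
$$Z_k=\Big\{z\in\mathbb R^{qm}:\frac1{qm}\sum_s|z_s|^{1/2}\le(\eta a_k)^{1/2}\Big\}.$$
Rounding $z/(\eta a_k)$ toward zero gives an integer vector $w$ with $\sum|w_s|^{1/2}\le qm$. The number of such vectors is at most
$$e^{qm}\Big(\sum_{i\in\mathbb Z}e^{-\sqrt{|i|}}\Big)^{qm}=2^{O(m)}.$$
So $Z_k$ is covered by $2^{O(m)}$ cubes of side $2\eta a_k$.

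Under $B_k/(a_k\sqrt m)$, each of these cubes becomes a Minkowski sum of $qm$ segments of length $2\eta$ in $\mathbb R^m$. Its volume is at most $\binom{qm}m(2\eta)^m$. For small enough $\eta$, the image of $Z_k$ thus has volume at most $8^{-m}$.

Now $\sum_k8^{-2^k}<1/4$. Hence, for at least three quarters of the points $t\in T$, every $\xi$ with $\Theta\xi\equiv t$ has $\Delta_k\xi\notin Z_k$ for all $k$. In the notation $\|X\|_{1/2}=(\mathbb E|X|^{1/2})^2$, this says that $\|D_k\|_{1/2}\ge\eta a_k$. Therefore
$$\eta\Big(\sum_{k<L}a_k^2\Big)^{1/2}\le\Big\|\Big(\sum_kD_k^2\Big)^{1/2}\Big\|_{1/2}\le12\,\mathbb E|\xi|.$$
The first inequality is the reverse Minkowski inequality in $L^{1/4}$. The second follows by integrating Burkholder's tail bound.

Since $\log n<4^L$, we have $\Phi^2\le\sum_{k<2L}a_k^2\le2\sum_{k<L}a_k^2$. The mean distance between cube centers is thus $\Omega(\Phi)-2\ell=\Omega(\Phi)$. Shortest paths in the graph are at least this long on average, so duality gives $f^*=O(1/(n\Phi))$.

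### 3.3 The Cuts Are Large

Let $1\le j\le\log n$, and let $U$ be a set of $\epsilon n$ cubes, where $0<\epsilon\le2^{-j}$. Let $\chi$ be the indicator function of their union. Put
$$\kappa=\frac{C(U,\overline U)}n=\frac1\ell\,\mathbb E_{u,\tau}\|\chi(\cdot+\tau v_u)-\chi\|_1.$$
We show that $\kappa/\epsilon=\Omega(g(j))$.

Define $\tilde\chi(t)=\mathbb E\,\chi(t+\sum_u\tau_uv_u)$, where the $\tau_u$ are independent and uniform in $[0,\ell]$. Then $\|\tilde\chi-\chi\|_1\le N\ell\kappa$.

The derivative of $\tilde\chi$ along $v_u$ is an average of translates of $(\chi(\cdot+\ell v_u)-\chi)/\ell$. In particular, $\tilde\chi$ is Lipschitz. Splitting the step $\ell$ into $\tau$ and $\ell-\tau$ gives $\mathbb E_u\int|\nabla\tilde\chi\cdot v_u|\le2\kappa$. Let $\nabla_k$ be the gradient in the $k$th factor of $T$. By (9),
$$\int\|\nabla_k\tilde\chi\|_2=O(\kappa\,a_k2^{-k/2}).\tag{10}$$

If $N\ell\kappa\ge\epsilon/4$, then for large $L$,
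$$\kappa/\epsilon\ge\frac1{4N\ell}\ge16^L\ge j^2\ge g(j).$$
Otherwise, let $\psi=\max(\tilde\chi-\frac12,0)$. This function satisfies (10), has integral at least $\epsilon/4$, and is positive on a set of measure at most $3\epsilon/2\le(3/4)^j$.

We now fold the coarse factors of the torus. Put
$$i=\max(0,\lfloor\log(j/20)\rfloor),\qquad R_k=4^{\max(i-k,0)}.$$
Multiplying the $k$th factor by $R_k$ defines a covering map from $T$ to itself. The logarithm of its number of sheets is at most $2\sum_{k<i}2^k(i-k)\le j/5$.

Let $\psi^*(t)$ be the average of $\psi$ over the preimages of $t$. Then $\int\psi^*=\int\psi$, and $\psi^*$ is positive on a set of measure at most $2^{j/5}(3/4)^j\le0.9^j$. Also $\int\|\nabla_k\psi^*\|_2\le R_k^{-1}\int\|\nabla_k\psi\|_2$. Gaussian isoperimetry gives
$$\epsilon\sqrt j=O\Big(\kappa\sum_k\frac{a_k}{R_k2^{k/2}}\Big)=O(\kappa\,a_i2^{-i/2}).$$
The last sum is bounded by geometric series on both sides of $i$, because $a_k\le a_i$ for $k\ge i$ and $a_k\le2^{i-k}a_i$ for $k<i$.

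Since $j/40\le2^i\le j$, we conclude that
$$\kappa/\epsilon=\Omega(2^i/a_i)=\Omega(g(2^i))=\Omega(g(j)).$$
Multiplying all capacities by an absolute constant gives profile $g$, and Theorem 2 follows. ∎

## 4 Proof of Theorem 3

Let $\Delta$ be the maximum degree of $G$. For $j\le\log n$ we have $g(j)\le\Delta$, so $R=\Omega(\log n)$. Also $\Phi^2\le R/g(1)\le R^2$. By Theorem 1, every vertex can send $1/n$ units to every vertex, itself included, with congestion $O(R)$.

The total length of this flow is $O(nR)$. For a suitable $\Lambda=O(R)$, at most $n/32$ units therefore use paths with more than $\Lambda$ edges. Call a vertex *bad* if more than a quarter of its outgoing flow uses such paths, and *good* otherwise. There are at most $n/8$ bad vertices.

For two good vertices, the destinations of their short flows overlap in total mass at least $1/2$. We can thus send one unit between them on paths of length at most $2\Lambda$, using at most twice their own flows.

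It remains to connect the bad vertices to distinct good ones. Give each edge capacity $\lceil2/\alpha\rceil$ and cost 1 in each direction. Let each bad vertex supply one unit and each good vertex absorb at most one. This is feasible: a set of at most $n/2$ vertices has enough boundary capacity, and a larger set has more good vertices than bad ones.

Take an integral flow of minimum cost. Let $\pi(v)$ be the residual distance from $v$ to the set of unused good vertices. Then $\pi$ drops by at least 1 along an arc that carries flow, and by at most 1 along an unsaturated arc. By optimality, $\pi\ge0$ at every used good vertex.

For $t\ge1$, the set $U_t=\{\pi\ge t\}$ contains only bad and used vertices, so $|U_t|\le n/4$. No flow enters it, and at most $|U_t|$ units leave it. Hence at most half of its outgoing arcs are saturated. The others end in $U_{t-1}$. It follows that
$$|U_{t-1}|\ge\Big(1+\frac{g(j)}{2\Delta}\Big)|U_t|\qquad\text{whenever }0<|U_t|\le n/2^j.$$
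Summing the doubling times shows that $U_t$ is empty for some $t=O(R)$. The paths of this flow therefore have length and congestion $O(R)$.

For each edge of the graph to be embedded, move its bad endpoints along these paths and join the resulting good vertices as above. This is a fractional routing with congestion and dilation $O(R)$. Choosing one path independently for each edge [15] gives congestion $O(R+\log n)=O(R)$ with positive probability. ∎

## 5 Remarks

Theorem 1 complements the bound of Leighton and Rao and does not contain it. If only the flux is known, we can take $g(j)=\alpha j/\log n$, and the result is weaker than theirs by a factor $\sqrt{\log\log n}$. We leave the following questions open.

1. Does Theorem 1 hold for every nondecreasing $g$? Such a statement would include both bounds.
2. When a demand is infeasible, can a cut violating the condition of the Corollary be found in polynomial time?
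3. What replaces $\Phi$ in directed graphs, where a current cannot be perturbed in both directions?
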